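# Program Size Restrictions in Programming Systems with Subroutines

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learns a computable function in the limit if its conjectures settle on a program for that function. Jain and Sharma showed that many ways of requiring this program to be short give criteria whose power depends on the programming system. They left open what happens in practical systems. We study systems that have at most exponentially many programs of each size and in which two programs can be used as subroutines at logarithmic additive cost. The λ-calculus and combinatory logic are examples.

In any two such systems, the sizes of shortest programs for total functions are asymptotically proportional. Learning functions within a given asymptotic ratio of the shortest size is independent of the system. Suppose also that part of a program can be traded for a numerical parameter, as in combinatory logic or the λ-calculus with finitely many variable names. Then logarithmic additive overhead is system independent, and no overhead of smaller order is. These invariance results extend to languages if grammars can be run under a clock at logarithmic cost. Without clocks, no fixed ratio is system independent for languages. We also settle Jain and Sharma's question on learning programs of prescribed rank.

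## 1 Introduction

A learner sees more and more data about an unknown object and keeps revising a hypothesis about it. In Gold's model [13], the object is a computable function or a recursively enumerable language, and the hypothesis is a program. The learner succeeds if it eventually stays with one correct program. Occam's razor suggests that this program should also be nearly as short as possible. We ask whether the ability to meet this demand is a property of the objects being learned, or of the notation in which programs are written.

### 1.1 Dependence on the Programming System

Freivalds [10] proved that the power of learning minimal programs depends on the acceptable programming system. The dependence disappears if the final program need only be within *some* recursive function of the minimum, a criterion called **Mex**. Jain and Sharma [14] found dependence for many intermediate criteria, for both functions and languages. They suggested that it might be a basic feature of learning, and proposed the study of practical programming systems.

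The usual remedy is to admit only Kolmogorov numberings [11, 12, 17], into which every system can be translated by adding a constant number of bits. Ordinary programming languages need not have this property (compare [20]), even if only well-formed programs are numbered, in order of size. For example, almost every term over the combinators S, K, I contains the subterm II [9], and so can be shortened. In a Kolmogorov numbering, a positive fraction of all programs are minimal.

For ordinary languages, the standard interpreter argument loses a multiplicative constant, because the interpreted program must be written out as data. It shows that learning within *some* constant factor of the shortest size is invariant. It does not show this for a factor of 2, or for any sublinear overhead.

### 1.2 Results

All systems considered here have at most $2^{O(n)}$ programs of size $n$. A system *has subroutines* if any fixed way of combining two programs costs only $O(\log n)$ beyond their total size $n$. It is *modular* if, in addition, $m$ units of a program can be replaced by an input of $O(m)$ bits, up to logarithmic terms. Neither property lets a program inspect the text of another. We prove the following.

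1. In a system with subroutines, the size of a shortest program for a total function is, up to a logarithmic term, a fixed monotone function of its Kolmogorov complexity. This function is asymptotically linear (Theorem 10).
2. For each real $r\ge1$, the classes of functions learnable within asymptotic ratio $r$ of the shortest size are the same in all systems with subroutines (Theorem 17). Different ratios give different criteria (Corollary 21).
3. The classes of functions learnable with overhead $O(\log n)$ are the same in all modular systems. They are exactly the classes whose shortest programs can be learned in some modular system (Theorems 18 and 19).
4. No overhead $o(\log n)$ is invariant among modular systems, even if subroutines cost only a constant (Theorem 23). The hypothesis on parameters cannot be dropped (Theorem 26).
5. For languages, the invariance results hold if the systems also have clocks. Without clocks, linear overhead is invariant but no fixed ratio is, even among modular systems (Theorems 28 and 29).

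Jain and Sharma also asked how **Mex** compares with learning the $h(i)$-th program for a function whose minimal program is $i$, where $h$ may be any positive recursive function. We show that **Mex** is strictly larger in every acceptable system, and likewise for languages (Theorem 30).

The idea behind the first result is to use a system's own programs as a code for data. Programs with incompatible behavior can be told apart by calling them. The number of incompatible behaviors also bounds the information in a total program. Hence this code loses only a logarithmic term, however redundant the syntax may be.

### 1.3 Earlier Work

The criteria studied here descend from those of Freivalds [10], Chen [8], Kinber [15], and Jain and Sharma [14].

The closest precedents for Theorem 10 concern finite strings. Chaitin [6, 7] used subadditivity to obtain asymptotically linear program size for a class of Turing machines and for LISP. Levin [16] bounded invariant measures of information by a constant multiple of Kolmogorov complexity. Shen characterized Kolmogorov complexity by axioms, one of which prescribes the number of strings of each complexity (see [19]). Theorem 10 assumes no such calibration, applies to total functions, and supplies translations that a learner can carry out. Borrowed proof techniques are credited where they are used.

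Sections 2 and 3 contain notation and definitions. Sections 4–6 treat functions, Section 7 treats languages, and Section 8 treats prescribed ranks.

## 2 Notation

$N$ is the set of natural numbers, $N^+=N-\{0\}$, and $\mathcal R$ is the class of total recursive functions. The number of binary digits of $z$ is $\ell(z)$, with $\ell(0)=1$. We put $\lg x=\log_2(x+2)$ and write $\langle\cdot,\cdot\rangle$ for Cantor's pairing function.

A finite sequence $\sigma$ of numbers is identified with a partial function on an initial segment of $N$. Its extension by zeros is $\sigma0^\infty$. The sequence of the first $n$ values of $f$ is $f[n]$. Two sequences are *incomparable* if neither extends the other. The *graph* of $f$ is the set of all $\langle x,f(x)\rangle$.

For an acceptable programming system $\psi$, the domain of $\psi_p$ is $W^\psi_p$. A program is also called a *grammar* for its domain.

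Throughout, $\varphi$ is a fixed Kolmogorov numbering. Thus every computable numbering of partial recursive functions has a recursive translation into $\varphi$ that increases $\ell$ by $O(1)$. Code a pair by first giving the length of its shorter member. It follows that, for each partial recursive $\eta$, one can compute from $a,e$ a $\varphi$-program for $x\mapsto\eta(a,e,x)$ of length at most

$$\ell(a)+\ell(e)+2\log_2\min(\ell(a),\ell(e))+O(1).\tag{1}$$

A map is *limit-computable* if on its domain it is the pointwise limit of a total recursive approximation. Constants in $O(\cdot)$ may depend on the systems, procedures, learners and bounds under discussion. They do not depend on individual programs or on the object being learned.

## 3 Preliminaries

### 3.1 Programming Systems

We use size measures in the sense of Blum [2], with the growth rate of texts over a finite alphabet.

**Definition 1** A *system* is an acceptable programming system $\psi$ with a recursive size function $p\mapsto|p|\in N^+$, such that the list of programs of size at most $n$ is computable from $n$ and has at most $2^{O(n)}$ members. The least size of a program for $f$ is $\mathrm{size}_\psi(f)$. The least size of a grammar for $L$ is $\mathrm{size}_\psi(L)$.

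In $\varphi$, the size of $e$ is $\ell(e)$. We write $C$ for $\mathrm{size}_\varphi$.

A *procedure* $\Theta$ is an algorithm with oracles for two partial functions. It asks one query at a time, and it hangs if the requested value is undefined.

**Definition 2** $\psi$ *has subroutines* iff for every procedure $\Theta$ there is a recursive $\theta$ such that

(a) $\psi_{\theta(p,q)}(x)=\Theta(\psi_p,\psi_q)(x)$ whenever the computation on the right requests no undefined value (both sides may diverge);

(b) $|\theta(p,q)|\le|p|+|q|+O(\lg(|p|+|q|))$.

The subroutines are *strict* if the equation in (a) holds for all $x$ and the error term in (b) is $O(1)$.

Our invariance theorems assume only the weak form. Our counterexamples have strict subroutines.

**Definition 3** $\psi$ *has parameters* iff for every $p$ with $\psi_p$ total and every $m\le|p|$ there are $q,z$ such that $\psi_q(\langle z,x\rangle)=\psi_p(x)$ for all $x$, and

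$$|q|\le|p|-m+O(\lg|p|),\qquad \ell(z)=O(m+\lg|p|).$$

$\psi$ is *modular* iff it has subroutines and parameters.

**Proposition 4** *Suppose that every $\varphi$-program $e$ has an equivalent $\psi$-program of size at most $\ell(e)+O(\lg\ell(e))$, and that every total $\psi$-program $p$ has an equivalent $\varphi$-program of length at most $|p|+O(\lg|p|)$. Then $\psi$ has parameters. If both translations are recursive and the second applies to all programs, then $\psi$ is modular. In particular, $\varphi$ is modular.*

Proof of Proposition 4: Translate $p$ into $e$. Let $z$ consist of a leading 1 followed by the last $\min(m,\ell(e))$ digits of $e$. The remaining digits give a $\varphi$-program of length at most $\max(0,\ell(e)-m)+O(1)$ which, on input $\langle z,x\rangle$, reassembles $e$ and runs it on $x$. Translate this program back into $\psi$.

For subroutines, translate both programs into $\varphi$, apply (1), and translate back. ∎

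We next show that standard functional languages satisfy these definitions.

**Definition 5** A *λ-system* is given by finitely many constants, each denoting a closed λ-term, and a decidable set of variable names, which are nonempty words over a finite alphabet. Its programs are the closed terms built from these by application and abstraction. We require programs β-equal to S and K.

In the size of a term, each constant or application counts 1. Each variable occurrence or abstraction counts the length of its name. A program $P$ maps $x$ to $y$ iff $P\,\overline x=_\beta\overline y$, where $\overline x$ is the Church numeral for $x$.

Combinatory logic, with β-equality, is the case without variables. We use three standard facts [1, Chapter 8]:

- Every closed term is β-equal to a combination of S and K.
- Every partial recursive function is λ-definable.
- There is a closed term $E$ such that $E\,\overline n=_\beta Q$ whenever $n$ is the Gödel number of a closed term $Q$.

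By the first two facts, a λ-system is a system in the sense of Definition 1.

**Proposition 6** *Every λ-system has subroutines. Every λ-system with finitely many variable names is modular.*

Proof of Proposition 6: Describe $\Theta$ by total recursive functions on configurations. These test for halting or for a query, extract the output or the query, and compute the next configuration from an answer. They are λ-definable, and a fixed point combinator iterates them.

This gives a program $T$ such that $TPQ\,\overline x$ follows the computation of $\Theta$ as long as all queries are answered by numerals. It converts to the output numeral if that computation halts, and has no normal form if it runs forever. The size of $TPQ$ is $|P|+|Q|+O(1)$.

Now suppose that the only names are $x_1,\dots,x_v$. Let $m\le n=|P|$. Traverse the syntax tree of $P$ in preorder, always entering the subtree with fewer nodes first. Stop as soon as the visited nodes have total size at least $m$. They form a context $D$ of size $m+O(1)$, and $P=D[P_1,\dots,P_t]$, where the $P_i$ are the maximal unvisited subterms.

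If $t>0$, one $P_i$ is rooted at the next node to be visited. Each of the others branches off the path to that node at an application where the path enters the smaller subtree. The number of nodes below the path at least halves at each such application. Hence $t\le\log_2n+1$.

Put $Q_i=\lambda x_1\dots x_v.P_i$. Using a fixed pairing combinator, form a list $Q$ of the closed terms $Q_i$. Then

$$|Q|\le\sum_i|P_i|+O(t+1)\le n-m+O(\lg n).$$

From $D$ we can compute an ordinary closed λ-term $D'$ with $D'Q=_\beta P$. Namely, $D'$ takes a list and fills the $i$-th hole of $D$ with the $i$-th entry applied to $v$ arguments. The $j$-th argument is $x_j$ if $D$ binds $x_j$ at that hole, and K otherwise.

Code $D$ by a number $z$ of $O(m+1)$ digits. Using $E$, we obtain a fixed program $U$ with

$$UQ\,\overline{\langle z,x\rangle}=_\beta D'Q\,\overline x=_\beta P\,\overline x.$$

Take $q=UQ$. ∎

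### 3.2 Learning Criteria

A *learner* $\mathbf M$ is a recursive map from finite sequences to programs. As usual, learners may be taken total and effectively listed without changing their limits.

$\mathbf M$ *identifies* $f$ in $\psi$ iff $\mathbf M(f[n])$ converges to a $\psi$-program for $f$. This program is denoted $\mathbf M(f)$. A *text* for $L$ is an enumeration of $L$, possibly with pauses. $\mathbf M$ *identifies* $L$ in $\psi$ iff on every text for $L$ it converges to a $\psi$-grammar for $L$.

A *slack function* is a nondecreasing $s:N^+\to N^+$ with $s(2n)=O(s(n))$. When used as a slack function, $\lg$ is rounded up.

**Definition 7** Let $s$ be a slack function and $r\ge1$ a real. A class $\mathcal S\subseteq\mathcal R$ belongs to the following families iff some $\mathbf M$ identifies all its members in $\psi$ and meets the stated condition.

(a) $\mathbf{Short}_\psi$: $|\mathbf M(f)|=\mathrm{size}_\psi(f)$ for all $f\in\mathcal S$.

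(b) $s\text{-}\mathbf{Add}_\psi$: $|\mathbf M(f)|\le\mathrm{size}_\psi(f)+O(s(\mathrm{size}_\psi(f)))$ for all $f\in\mathcal S$.

(c) $r\text{-}\mathbf{Ratio}_\psi$: for every $\varepsilon>0$, $|\mathbf M(f)|\le(r+\varepsilon)\,\mathrm{size}_\psi(f)$ for all but finitely many $f\in\mathcal S$.

**Definition 8** $\mathbf{TxtShort}_\psi$, $s\text{-}\mathbf{TxtAdd}_\psi$ and $r\text{-}\mathbf{TxtRatio}_\psi$ are defined in the same way for classes of languages. A language meets a size condition if the final grammar meets it on every text.

## 4 Program Size in Systems with Subroutines

**Definition 9** Fix a system $\psi$. Let $T_n$ consist of the empty sequence and all finite sequences $\sigma\subseteq\psi_p$ with $|p|\le n$. Let $w(n)$ be the largest number of pairwise incomparable members of $T_n$. Put

$$F(m)=F_\psi(m)=\min\{n\ge1\mid w(n)\ge2^m\}.$$

The trees $T_n$ are uniformly r.e. Hence the nondecreasing function $F$ is limit-computable.

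**Theorem 10** *Suppose that $\psi$ has subroutines.*

*(a) $F(m)/m$ converges to a positive real $\rho_\psi$, and $F(m+d)\le F(m)+O(d+\lg m)$.*

*(b) There is a limit-computable map $A$ such that, for all $e$,*
$$\psi_{A(e)}=\varphi_e,\qquad |A(e)|\le F(\ell(e))+O(\lg\ell(e)).$$

*(c) There is a limit-computable map $B$, defined on all total $\psi$-programs, such that $\varphi_{B(p)}=\psi_p$ and*
$$\ell(B(p))\le\log_2w(|p|)+O(\lg|p|),\qquad F(\ell(B(p)))\le|p|+O(\lg|p|).$$

*(d) For all $f\in\mathcal R$,*
$$\bigl|\mathrm{size}_\psi(f)-F(C(f))\bigr|=O(\lg C(f)).$$

Only finitely many functions have $C(f)$ below a given bound. So parts (a) and (d) give the following.

**Corollary 11** *Suppose that $\psi$ and $\psi'$ have subroutines. For every $\varepsilon>0$, all but finitely many $f\in\mathcal R$ satisfy*

$$\left|\frac{\mathrm{size}_\psi(f)}{\mathrm{size}_{\psi'}(f)}-\frac{\rho_\psi}{\rho_{\psi'}}\right|<\varepsilon.$$

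Proof of Theorem 10: We begin with a crude way of writing data.

**Claim 12**

*(a) From $z$ one can compute a program of size $O(\ell(z))$ for the constant function with value $z$.*

*(b) Fix a procedure with one oracle and a numerical parameter. From $p,z$ one can compute a program of size at most $|p|+O(\lg|p|+\ell(z))$ that simulates it with oracle $\psi_p$ and parameter $z$, in the sense of Definition 2(a).*

*(c) There are recursive translations in both directions between $\psi$ and $\varphi$ that multiply size by at most a constant.*

Proof: (a) Represent a binary string by the constant function whose value is its code. A fixed procedure concatenates two strings so represented. Build strings of length $2^i$ by repeated concatenation of halves. The resulting programs have size at most $t_i$, where $t_{i+1}=2t_i+c\lg(2t_i)$ for a constant $c$.

Since $t_{i+1}=O(t_i)$, we have $\lg t_i=O(i+1)$. Therefore

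$$t_{i+1}/2^{i+1}-t_i/2^i=O((i+1)/2^i),$$

and summing gives $t_i=O(2^i)$. Pad the digits of $z$ with leading zeros to the next power of two. One more procedure converts this string into the number $z$.

(b) Supply $z$ through the second oracle, using (a).

(c) To translate into $\psi$, apply (b) to the procedure that ignores its oracle and runs $\varphi_z$. Conversely, the position of $p$ in the list of programs ordered by size has $O(|p|)$ digits. Apply (1). ∎

By Claim 12(a), $F(m)=O(m)$ for $m\ge1$. Incomparable sequences require different programs, so $w(n)\le2^{O(n)}$. Thus $F(m)=\Theta(m)$.

The next claim gives the efficient way of writing data.

**Claim 13** *Part (b) of the theorem holds. Moreover, for $m\ge1$, every constant function with value less than $2^m$ has size at most $F(m)+O(\lg m)$.*

Proof: Suppose $w(n)\ge2^m$. A fixed search, given $n$ and $m$, finds pairwise incomparable sequences $\sigma_k$ and programs $p_k$, for $k<2^m$, with $|p_k|\le n$ and $\sigma_k\subseteq\psi_{p_k}$.

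Consider the following procedure with parameter $\langle n,m\rangle$. It repeats this search. It then queries its oracle at $0,1,2,\dots$ until the answers form one of the sequences $\sigma_k$.

With oracle $\psi_{p_k}$, the procedure recovers $k$, because no proper initial segment of $\sigma_k$ is on the list. All its queries lie in the domain of $\sigma_k$, so it does not matter whether $\psi_{p_k}$ is total.

Having recovered $k$, the procedure can output $k$, or it can run $\varphi_k$ on its input. By Claim 12(b), either version has a program of size at most $n+O(\lg n+\lg m)$, computable from $n,m,k$.

Take $n=F(m)$, which can be found in the limit. For $A(e)$, use the second version with $m=\ell(e)$ and $k=e$. ∎

**Claim 14** *Part (a) of the theorem holds.*

Proof: Pair the constants below $2^m$ with the constants below $2^d$. This gives $2^{m+d}$ different constant functions. By Claim 13 and Definition 2,

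$$F(m+d)\le F(m)+F(d)+O(\lg(m+d)).$$

Since $F(d)=O(d)$ for $d\ge1$, the inequality in (a) follows.

De Bruijn and Erdős [3] proved that $a_n/n$ has a limit in $[-\infty,\infty)$ whenever $a_{m+d}\le a_m+a_d+g(m+d)$ for a positive increasing $g$ with $\sum g(n)/n^2<\infty$. This applies to $F$. The limit is positive because $F(m)=\Theta(m)$. ∎

The last claim shows that the code of Claim 13 is nearly optimal. It uses a known way of covering a tree by moving tokens; see [21, Lemma 2].

**Claim 15** *Part (c) of the theorem holds.*

Proof: Let $n=|p|$. Enumerate $T_n$ without repetitions, listing each sequence after its proper initial segments. Put token 0 on the empty sequence. When a new sequence appears, move the token from its parent to it if the parent has one. Otherwise put the next unused token on it.

At every stage, the tokens occupy exactly the leaves of the tree enumerated so far. So at most $w(n)$ tokens are used. Let $\eta(n,k,\cdot)$ be the union of the sequences visited by token $k$. Then $\eta$ is partial recursive.

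Every initial segment of the total function $\psi_p$ is visited. Hence some token $k$ visits infinitely many of them, and $\eta(n,k,\cdot)=\psi_p$. Once introduced, this token is always on an initial segment of $\psi_p$. No other token is then on one, since different leaves are incomparable.

Thus $k$ is limit-computable from $p$. At time $s$, use the latest stage at which $s$ steps of computation identify a token lying on $\psi_p$. Let $B(p)$ be the program for $\eta(n,k,\cdot)$ given by (1). Since $k<w(n)$, the first bound in (c) holds. The second follows from $F(\lfloor\log_2w(n)\rfloor)\le n$ and part (a). ∎

For (d), apply (b) to a shortest $\varphi$-program for $f$, and apply (c) to a shortest $\psi$-program for $f$. Use the monotonicity of $F$ and the fact that $\mathrm{size}_\psi(f)=\Theta(C(f))$, which follows from Claim 12(c). This proves the theorem. ∎

Part (a) says that $F$ has no large jumps. Parameters ensure that it has no long flat stretches.

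**Proposition 16** *If $\psi$ is modular, then for $m\ge1$ and $d\ge0$,*

$$d=O\bigl(F(m+d)-F(m)+\lg(m+d)\bigr).$$

Proof of Proposition 16: Put $l=\lg(m+d)$. By Claim 13, there is an integer $n$ with $F(m+d)\le n\le F(m+d)+O(l)$ such that each constant $k<2^{m+d}$ has a program $p_k$ of size at most $n$.

Let $0\le u\le n$. Apply Definition 3 to $p_k$, removing the amount $\max(0,|p_k|-n+u)$. For a constant $c$, we obtain $q_k,z_k$ with

$$|q_k|\le n'=n-u+O(l),\qquad \ell(z_k)\le c(u+l),\qquad\psi_{q_k}(\langle z_k,0\rangle)=k.$$

Since $F(m+d)=\Theta(m+d)$, we may take $c$ so large that always $d/c\le n$. If $d<cl$, there is nothing to prove. Otherwise let $u=\lfloor d/c-l\rfloor$.

The $z_k$ now take at most $2^d$ values, so at least $2^m$ of them coincide. Hence there is an input at which programs of size at most $n'$ take at least $2^m$ different values.

A procedure with parameter $\langle n',m\rangle$ can search for such an input and return its oracle's value there. By Claim 12(b), this yields $2^m$ different constant functions of size at most $n'+O(l)$. Therefore $F(m)\le F(m+d)-d/c+O(l)$. ∎

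## 5 Nearly Shortest Identification

A learner can be composed with a limit-computable translation. At time $n$, apply the $n$-th approximation of the translation to the current conjecture. If the conjectures converge to a program in the domain of the translation, the new learner converges to its image.

**Theorem 17** *If $\psi$ has subroutines, then $r\text{-}\mathbf{Ratio}_\psi=r\text{-}\mathbf{Ratio}_\varphi$ for every real $r\ge1$.*

Proof of Theorem 17: Let $e$ be any $\varphi$-program and $p$ any $\psi$-program for $f\in\mathcal R$. Theorem 10 gives, uniformly as $C(f)\to\infty$,

$$\mathrm{size}_\psi(f)=(\rho_\psi+o(1))C(f),$$

$$|A(e)|\le(\rho_\psi+o(1))\ell(e),\qquad \ell(B(p))\le(\rho_\psi^{-1}+o(1))|p|.$$

So composing a learner with $A$ or $B$ multiplies its ratio by at most $1+o(1)$. ∎

**Theorem 18** *Let $s$ be a slack function with $\lg n=O(s(n))$. If $\psi$ has subroutines, then $s\text{-}\mathbf{Add}_\varphi\subseteq s\text{-}\mathbf{Add}_\psi$. If $\psi$ is modular, then equality holds.*

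Proof of Theorem 18: Put $m=C(f)$ and $n=\mathrm{size}_\psi(f)$. Since $n=\Theta(m)$, we have $s(n)=\Theta(s(m))$.

Suppose a learner converges to a $\varphi$-program $e$ for $f$ with $\ell(e)=m+d$, where $d=O(s(m))$. By Theorem 10,

$$|A(e)|\le F(m)+O(d+\lg m)\le n+O(s(n)).$$

This proves the inclusion.

Now let $\psi$ be modular. Suppose a learner converges to a $\psi$-program $p$ for $f$ with $|p|=n+D$, where $D=O(s(n))$. Write $\ell(B(p))=m+d$. By Theorem 10,

$$F(m+d)\le|p|+O(\lg|p|)\le F(m)+O(D+\lg m).$$

In particular, $m+d=O(m+D)$, so $\lg(m+d)=O(D+\lg m)$. Proposition 16 now gives $d=O(D+\lg m)=O(s(m))$. ∎

Thus, for example, combinatory logic and every Kolmogorov numbering admit exactly the same classes with logarithmic overhead.

Freivalds [10] characterized the classes whose minimal programs can be learned in some acceptable system, and Jain and Sharma [14] did the same for languages. The next theorem is a counterpart for modular systems. Its proof uses their device of keeping a program total only if it is conjectured infinitely often.

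**Theorem 19** *For $\mathcal S\subseteq\mathcal R$, the following are equivalent.*

*(a) $\mathcal S\in\mathbf{Short}_\psi$ for some modular $\psi$.*

*(b) $\mathcal S\in\lg\text{-}\mathbf{Add}_\psi$ for some modular $\psi$.*

*(c) $\mathcal S\in\lg\text{-}\mathbf{Add}_\psi$ for every $\psi$ with subroutines.*

Proof of Theorem 19: Clearly (a) implies (b), and (b) implies (c) by Theorem 18.

Assume (c). Let $\mathbf M$ identify $\mathcal S$ in $\varphi$ with $\ell(\mathbf M(f))\le C(f)+c\lg C(f)$, where $c$ is a positive integer. Define $\psi$ as follows.

- Program $2e$ computes $\varphi_e$ and has size $\ell(e)+\lceil c\lg\ell(e)\rceil+1$.
- Program $2e+1$ has size $\ell(e)$. On input $x$, it searches for $n>x$ such that $\varphi_e[n]$ is defined and $\mathbf M(\varphi_e[n])=e$. If it finds one, it outputs $\varphi_e(x)$.

By Proposition 4, $\psi$ is modular. For $f\in\mathcal S$, the only odd program for $f$ is $2\mathbf M(f)+1$, and it is shorter than every even program for $f$. Hence (a) holds. ∎

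We next show that the invariant criteria do not collapse. The construction is a diagonalization of a standard kind (compare [5, 8]). We record its bounds for later use.

**Proposition 20** *Let $I\subseteq N^+$ be infinite and recursive, and let $b$ be recursive with $b(n)\ge n$ on $I$. Uniformly in $n\in I$, one can enumerate programs for a finite sequence of total functions $f_{n,0},\dots,f_{n,t(n)}$, where $t(n)<2^{b(n)+1}$. The last members $f_n=f_{n,t(n)}$ have these properties.*

*(a) $C(f_n)\ge n$, and $n$ can be read from $f_n(0)$.*

*(b) One learner identifies every $f_n$ in $\varphi$ by a program of length at most $b(n)+O(\lg n)$.*

*(c) For every $\mathbf M$ there are infinitely many $n\in I$ such that, if $\mathbf M$ identifies $f_n$ in $\varphi$, then $\ell(\mathbf M(f_n))>b(n)$ and $C(f_n)\le n+O(\lg n)$.*

Proof of Proposition 20: Effectively assign learners to the members of $I$, each infinitely often. Fix $n$ and its learner $\mathbf M$.

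Call $u<2^n$ *spoiled* once a $\varphi$-program of length less than $n$ has been seen to output $\langle n,u\rangle$ on input 0. At most $2^{n-1}$ numbers are ever spoiled.

We maintain a number $u$ and a finite sequence $\gamma$. Initially $u=0$ and $\gamma=(\langle n,0\rangle)$. The current $\gamma$ is always enumerated into a partial function $g_{n,u}$.

begin {Stage $s$}

1. If $u$ is spoiled, replace it by the least unspoiled number, reset $\gamma$ to $(\langle n,u\rangle)$, and end the stage.
2. Let $p=\mathbf M((\gamma0^\infty)[s])$.
3. If $\ell(p)>b(n)$, append 0 to $\gamma$. Otherwise, if $s$ steps show that $\gamma0\subseteq\varphi_p$, append 1 to $\gamma$.

end {Stage $s$}

The functions $f_{n,t}$ are the successive values of $\gamma0^\infty$. A program that causes a 1 to be appended disagrees with every later $\gamma$, so it does this only once. Hence $t(n)\le2^{b(n)}+2^{n-1}$.

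The final $u$ is never spoiled, which gives (a). For (b), the learner reads $n$, follows the construction, and applies (1) to $n$ and the current $t$.

Suppose that $\mathbf M$ identifies $f_n$. If its final program had length at most $b(n)$, then $\gamma$ would stop growing until another 1 was appended, and this would eventually happen. So that program is longer than $b(n)$. Then $\gamma$ grows forever, $g_{n,u}=f_n$, and (1) gives $C(f_n)\le n+O(\lg n)$. ∎

**Corollary 21** *If $\psi$ has subroutines and $1\le r<r'$, then $r\text{-}\mathbf{Ratio}_\psi\subsetneq r'\text{-}\mathbf{Ratio}_\psi$.*

Proof: Take $b(n)=\lceil an\rceil$ for a rational $a$ between $r$ and $r'$. Apply Proposition 20 and Theorem 17. ∎

## 6 Limits of System Independence

The logarithm in Theorem 18 does not come merely from the allowance made in Definition 2. To show this, we build systems with strict subroutines from libraries of primitive functions. Put $G(m)=m+\lceil2\log_2m\rceil$.

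**Definition 22** A *library* is a uniformly partial recursive family of functions $g_v$, indexed by *names* $v$ with positive integer costs. The list of names of cost at most $n$ must be computable from $n$ and have at most $2^{O(n)}$ members.

The associated *library system* has two kinds of programs.

(a) A name $v$ computes $g_v$. Its size is its cost.

(b) A pair $(e,\tau)$ consists of a number $e$ and a finite full binary tree $\tau$, each of whose leaves is blank or carries a name. On input $x$, the program repeatedly applies $\varphi_e$ to a code for $x$ and the answers received so far. The result specifies either an output or a query to the function named at a given leaf address. An unanswerable query hangs. The size is $G(\ell(e))$, plus three times the number of nodes of $\tau$, plus the costs of the names at its leaves.

Every $\varphi$-program $e$ translates effectively into a program of size at most $G(\ell(e))+O(1)$ with one blank leaf.

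Every library system has strict subroutines. First replace a bare name by a pair, at constant cost. To combine $(e,\tau)$ and $(e',\tau')$, join the trees under a new root and combine $e,e'$ by (1), prefixing their addresses appropriately. The extra size is constant because, for $m'\le m$,

$$G\bigl(m+m'+\lceil2\log_2m'\rceil+O(1)\bigr)\le G(m)+G(m')+O(1).$$

Let $\chi$ be the system with the empty library. It is modular by Proposition 4, and $\mathrm{size}_\chi(f)$ differs from $G(C(f))$ by $O(1)$. Writing $1$ for the constant slack function, we therefore have $1\text{-}\mathbf{Add}_\varphi\subseteq1\text{-}\mathbf{Add}_\chi$.

**Theorem 23** *There are a modular system $\psi$ with strict subroutines and a class $\mathcal S\in1\text{-}\mathbf{Add}_\chi$ such that every $\mathbf M$ identifying $\mathcal S$ in $\psi$ satisfies*

$$|\mathbf M(f)|\ge\mathrm{size}_\psi(f)+\tfrac13\lg\mathrm{size}_\psi(f)$$

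*for infinitely many $f\in\mathcal S$. Hence $s\text{-}\mathbf{Add}_\psi\ne s\text{-}\mathbf{Add}_\chi$ for every slack function $s(n)=o(\lg n)$.*

Proof of Theorem 23: The library will behave like a monotone machine, and Claim 24 adapts the Kraft inequality for such machines (see [18]).

Names are binary strings $u$ of length $j\ge2$. The *band* of $u$ is $k=\lfloor\log_2j\rfloor$, and its cost is $j+2\lceil\log_2k\rceil+1$. We shall ensure that

$$g_u\subseteq g_{u'}\quad\text{whenever $u'$ extends $u$ and both have the same band.}\tag{2}$$

**Claim 24** *Assume (2). If programs $p_i$ compute extensions of pairwise incomparable sequences, then $\sum_i2^{-|p_i|}<3$.*

Proof: Choose band $k$ with probability $2^{-2\lceil\log_2k\rceil-1}$; these numbers sum to less than 1. Independently choose an infinite string of fair bits. Associate with $u$ the event that its band is chosen and that the infinite string extends $u$. This event has probability $2^{-\mathrm{cost}(u)}$.

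Fix $e$ and the shape of $\tau$, including which leaves are blank. Make independent choices at the named leaves, and associate with $(e,\tau)$ the product of the events for its names.

If the events for two such programs intersect, then corresponding names have the same band and are comparable. By (2), taking the longer name at each leaf gives a program whose function extends both of theirs. So the events for different $p_i$ with this $e$ and shape are disjoint. The same holds for bare names.

There are at most $3^t$ shapes with $t$ nodes. The sum is therefore at most

$$1+\sum_e2^{-G(\ell(e))}\sum_{t\ge1}(3/8)^t\le1+\frac{\pi^2}{6}\cdot\frac35<3.$$

This proves the claim. ∎

Effectively assign learners to bands, each infinitely often. The constructions for all bands run in parallel. Computations of $\psi$ at a given stage use only the library values already enumerated.

Fix band $k$ and its learner $\mathbf M$. The construction passes through *levels* $j=2^k,\dots,2^{k+1}-1$. When level $j$ starts, each $u\in\{0,1\}^j$ has a sequence $\sigma_u$. At the first level, $\sigma_u$ has a single entry, the number with binary notation $1u$.

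Put $f_u=\sigma_u0^\infty$, and initialize $\gamma_u=\sigma_u$. The current $\gamma_u$ is always enumerated into $g_{u'}$ for every $u'$ of band $k$ that extends or equals $u$. This ensures (2).

begin {Stage $s$ at level $j$}

1. For each $u\in\{0,1\}^j$ not yet *caught*, let $p=\mathbf M(f_u[s])$.
   - If $|p|>j+k/2$, append 0 to $\gamma_u$.
   - Otherwise, if $s$ steps show that $\gamma_u0\subseteq\psi_p$, declare $u$ caught by $p$.
2. If at least half of these strings have been caught, the level is *complete*, and its sequences $\gamma_u$ never change again. Start the next level, if there is one, with $\sigma_{u0}=\gamma_u1$ and $\sigma_{u1}=\gamma_u2$.

end {Stage $s$ at level $j$}

**Claim 25** *If $k\ge6$, some level of band $k$ is started but never completed.*

Proof: The sequences $\gamma_u0$, for caught strings $u$ of band $k$, are pairwise incomparable. Indeed, incomparable strings have incomparable sequences $\sigma_u$. If $u'$ properly extends $u$, then $\sigma_{u'}$ extends $\gamma_u1$ or $\gamma_u2$.

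Apply Claim 24 to the catching programs. Each completed level contributes at least $2^{j-1}2^{-j-k/2}$. If all $2^k$ levels were completed, the sum would be at least $2^{k/2-1}\ge4$. ∎

Let $\mathcal S$ consist of all $f_u$, in all started levels $j$, for which $C(f_u)\ge j$.

The nonzero values of $f_u$ spell out $u$, so a learner finds $u$ in the limit. The string $u$ determines its band. It therefore gives a $\varphi$-program of length at most $j+O(1)$ that waits for $\sigma_u$ and computes $f_u$. Thus $\mathcal S\in1\text{-}\mathbf{Add}_\varphi\subseteq1\text{-}\mathbf{Add}_\chi$.

Now let $\mathbf M$ identify $\mathcal S$ in $\psi$. Take a large band $k$ assigned to $\mathbf M$, and let $j$ be its uncompleted level. More than $2^{j-1}$ strings of this level are never caught, and their functions are different. Only $2^{j-1}$ $\varphi$-programs have length less than $j$. So $f_u\in\mathcal S$ for some $u$ that is never caught.

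If $|\mathbf M(f_u)|\le j+k/2$, then $\gamma_u$ stops growing and $u$ is eventually caught. Hence $|\mathbf M(f_u)|>j+k/2$. It follows that $\gamma_u$ grows forever, so $g_u=f_u$ and

$$\mathrm{size}_\psi(f_u)\le j+O(\lg k).$$

The overhead is at least $k/2-O(\lg k)$, whereas $\lg\mathrm{size}_\psi(f_u)\le k+O(1)$. This gives the required lower bound.

Finally, Claim 24 gives $w(n)\le3\cdot2^n$. By Theorem 10(c), every total $\psi$-program $p$ has an equivalent $\varphi$-program of length at most $|p|+O(\lg|p|)$. So $\psi$ has parameters by Proposition 4. This proves the theorem. ∎

Without parameters, the equality in Theorem 18 can fail for every recursive sublinear slack function to which it would apply.

**Theorem 26** *Let $s$ be a recursive slack function with $\lg n=O(s(n))$ and $s(n)=o(n)$. There is a system $\psi$ with strict subroutines such that $s\text{-}\mathbf{Add}_\varphi\subsetneq s\text{-}\mathbf{Add}_\psi$.*

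Proof of Theorem 26: Effectively choose positive integers $n_i$ with $n_{i+1}\ge2n_i$ and $s(n_i)\le4^{-i}n_i$. Put $\alpha_i=1+2^{-i}$.

Define a continuous function $H$ as follows. It equals $\alpha_0x$ up to $n_0$. It is constant on $J_i=[n_i,\,n_i\alpha_i/\alpha_{i+1}]$. From the end of $J_i$ to $n_{i+1}$, it equals $\alpha_{i+1}x$.

Then $H$ is nondecreasing, $x\le H(x)\le2x$, and $H(x)/x$ is nonincreasing. In particular, $H$ is subadditive. Let $\psi$ be $\chi$ with each size $n$ replaced by $\lceil H(n)\rceil$. This system still has strict subroutines.

Apply Proposition 20 with $I=\{n_i\mid i\in N\}$ and $b(n_i)=n_i+\lfloor2^{-i-3}n_i\rfloor$. We have

$$\alpha_i/\alpha_{i+1}\ge1+2^{-i-2},\qquad \lg n_i=O(4^{-i}n_i).$$

So for large $i$, both $\mathrm{size}_\chi(f_{n_i})$ and the size of the learned program, translated into $\chi$, lie in $J_i$. That program is then shortest in $\psi$. Hence the class belongs to $s\text{-}\mathbf{Add}_\psi$.

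In $\varphi$, every learner for the class has, for infinitely many $i$, overhead at least $2^{-i-3}n_i-O(\lg n_i)$ while $s(C(f_{n_i}))=O(4^{-i}n_i)$. So the class does not belong to $s\text{-}\mathbf{Add}_\varphi$. The inclusion is Theorem 18. ∎

## 7 Language Learning

Claim 15 uses totality. The information in a grammar lies in where it halts, and a caller cannot safely test this. A clock removes the difficulty.

**Definition 27** $\psi$ *has clocks* iff there is a recursive $\kappa$ such that, for all $p$, the function $\psi_{\kappa(p)}$ is total, $|\kappa(p)|\le|p|+O(\lg|p|)$, and

$$W^\psi_p=\{x\mid(\exists t)[\psi_{\kappa(p)}(\langle x,t\rangle)=0]\}.$$

For example, $\varphi$ has clocks.

**Theorem 28** *Suppose that $\psi$ has subroutines.*

*(a) For $s(n)=n$, $s\text{-}\mathbf{TxtAdd}_\psi=s\text{-}\mathbf{TxtAdd}_\varphi$.*

*(b) If $\psi$ has clocks, then Theorem 10(d) holds for all r.e. languages, and Theorems 17 and 18 hold for $\mathbf{TxtRatio}$ and $\mathbf{TxtAdd}$.*

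Proof of Theorem 28: Part (a) follows from Claim 12(c).

For (b), the map $A$ already preserves domains. Given a $\psi$-grammar $p$, find $B(\kappa(p))$ in the limit. At a cost of $O(1)$ bits, turn it into a $\varphi$-grammar $B'(p)$ that searches for $t$ as in Definition 27. Then $B'(p)$ is a grammar for $W^\psi_p$, and Theorem 10 gives

$$F(\ell(B'(p)))\le|p|+O(\lg|p|).$$

The proofs of Theorems 10(d), 17 and 18 use only this bound on $B$. They apply with $B'$ in its place. ∎

**Theorem 29** *For every real $r\ge1$, there is a modular system $\psi$ with strict subroutines such that*

$$\mathbf{TxtShort}_\psi\not\subseteq r\text{-}\mathbf{TxtRatio}_\varphi.$$

*Consequently, among modular systems, $r\text{-}\mathbf{TxtRatio}$ depends on the system for every $r$, and so does $s\text{-}\mathbf{TxtAdd}$ for every slack function $s(n)=o(n)$.*

Proof of Theorem 29: Apply Proposition 20 with $b(n)=(\lceil r\rceil+1)n$ and $I=\{n_i\mid i\in N\}$, where $n_i=2^{2^{i+2}}$. Let $L_n$ be the graph of $f_n$.

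In $\varphi$, a program for a total function and a grammar for its graph can be effectively converted into each other at a cost of $O(1)$ bits. Also, the values of a function supply a text for its graph. By Proposition 20(c), no class containing all but finitely many $L_n$ belongs to $r\text{-}\mathbf{TxtRatio}_\varphi$.

Define a library with names $(n,t)$ for $n\in I$ and $t<2^{b(n)+1}$. The cost of $(n,t)$ is $n/4$. The function $g_{(n,t)}$ has value 0 wherever it is defined. Its domain is

$$N\ \text{ if }t<t(n),\qquad L_n\ \text{ if }t=t(n),\qquad\emptyset\ \text{ if }t>t(n).$$

This family is uniformly partial recursive. Begin enumerating the graph of $f_{n,t}$ into the domain when $f_{n,t}$ appears, and enumerate all numbers if $f_{n,t+1}$ appears.

Let $\psi$ be the library system. If $(e,\tau)$ is total, it can be simulated by answering every query with 0. It therefore has an equivalent $\varphi$-program of length at most $\ell(e)+O(1)$. A total bare name computes the zero function. By Proposition 4, $\psi$ has parameters and so is modular.

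We show that $(n,t(n))$ is a shortest grammar for $L_n$ when $n$ is large. Suppose that $p$ is a grammar for $L_n$ with $|p|<n/4$. Every name in $p$ has the form $(n_i,t)$ with $n_i<n$. So $\psi_p$ can be computed from the following data:

- the number $e$ and the shape of the tree, if $p$ is a pair;
- for each occurrence of a name $(n_i,t)$, the number $i$ and the result of comparing $t$ with $t(n_i)$;
- the numbers $t(n_i)$ for all $n_i<n$.

The first item has a self-delimiting code of $G(\ell(e))+O(1)$ bits, plus two bits per node. The second needs $i+3\le n_i/4$ bits per occurrence. Together they need at most $|p|+O(1)$ bits. The third needs $O(\sqrt n)$ bits, since $n_{i+1}=n_i^2$.

Hence $C(f_n)\le n/4+O(\sqrt n)$. For large $n$, this contradicts Proposition 20(a).

Omit the finitely many exceptional $L_n$. A learner for the rest waits for $\langle0,f_n(0)\rangle$ in the text, reads $n$, and finds $t(n)$ in the limit. So this class belongs to $\mathbf{TxtShort}_\psi$.

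The last assertion follows because, in every system, $\mathbf{TxtShort}\subseteq s\text{-}\mathbf{TxtAdd}\subseteq r\text{-}\mathbf{TxtRatio}$ when $s(n)=o(n)$. ∎

## 8 Identification at a Prescribed Rank

In this section, $\psi$ is any acceptable programming system, and programs are compared as numbers.

Let $h:N\to N^+$ be recursive. A class belongs to $h\text{-}\mathbf{Min}_\psi$ if some learner converges, on each member $f$, to the $h(i)$-th least program for $f$, where $i$ is the least one. It belongs to $\mathbf{Mex}$ if some learner converges on each member to a correct program bounded by a fixed recursive function of $i$. The language versions are $h\text{-}\mathbf{TxtMin}_\psi$ and $\mathbf{TxtMex}$.

Jain and Sharma proved that allowing any rank *at most* $h(i)$, and taking the union over $h$, gives exactly $\mathbf{Mex}$, and likewise for languages. They asked what happens for the exact rank [14, Section 6].

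**Theorem 30** *For every acceptable $\psi$,*

$$\bigcup_h h\text{-}\mathbf{Min}_\psi\subsetneq\mathbf{Mex}\qquad\text{and}\qquad\bigcup_h h\text{-}\mathbf{TxtMin}_\psi\subsetneq\mathbf{TxtMex}.$$

Proof of Theorem 30: The inclusions follow from the result just quoted. We prove both separations together. For functions, let $V_q$ be the graph of $\psi_q$. For languages, let $V_q=W^\psi_q$, and present a function to a learner by listing its graph in order of argument. Let $V_q^s$ be the part of $V_q$ enumerated in $s$ steps.

List all pairs $(\mathbf M,h)$ of a learner and a partial recursive function. Assign the $k$-th pair to every $n$ with $2^k\le n<2^{k+1}$.

Case's operator recursion theorem [4] allows us to define a recursive one-one sequence of programs by an algorithm that has access to the sequence itself. Use it to obtain, for each $n$, programs $e_0,e_1,\dots$. Let $b$ be the largest $e_i$ with $i\le e_0+1$.

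Call a nonempty finite set $X$ *balanced* if $\mathrm{card}(X)=h(\min X)$. Start with the sequence $\gamma=(n)$.

begin {Stage $s$}

1. Let $f=\gamma0^\infty$, let $L$ be its graph, and let $j$ be the conjecture of $\mathbf M$ on the first $s$ values of $f$.
2. If $j>b$, append 0 to $\gamma$. Otherwise, if $j$ is unmarked and $\langle\mathrm{length}(\gamma),0\rangle\in V_j^s$, mark $j$ and append 1 to $\gamma$.
3. Enumerate the graph of $\gamma$ into $V_{e_0}$.
4. For $m\le s$, let $X_m^s=\{q\le j\mid V_q^s\cap[0,m)=L\cap[0,m)\}$.
5. For $1\le i\le e_0+1$, let $m_i^s$ be the least $m\le s$ such that $X_0^s,\dots,X_m^s$ include $i$ different sets seen to be balanced within $s$ steps. Let $m_i^s=s$ if there is none. Enumerate into $V_{e_i}$ the elements of the graph of $\gamma$ that are less than $m_i^s$.

end {Stage $s$}

At most $b+1$ ones are appended. So $f$ has a final value $f_n$, with graph $L_n$.

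Suppose that $h$ is total and that $\mathbf M$ converges on $f_n$ to the correct program $j$ of the prescribed rank. Marked programs are incorrect, and a correct final program $j\le b$ would eventually be marked. So $j>b$. Hence $\gamma$ grows forever and $V_{e_0}=L_n$.

The sets $X_m=\lim_sX_m^s$ form a decreasing chain. They all contain $e_0$, and they eventually equal the set $X$ of correct programs up to $j$. By assumption, $X$ is balanced.

Different balanced sets in the chain have different cardinalities, and therefore different minima. These minima are at most $e_0$. So the number $i$ of balanced sets in the chain satisfies $1\le i\le e_0+1$.

Let $m$ be least with $X_m=X$. Then $m_i^s$ converges to $m$. Thus $V_{e_i}$ is a finite subset of $L_n$ that contains $L_n\cap[0,m)$. Since $e_i\le b<j$, it follows that $e_i\in X_m=X$. But $L_n$ is infinite, so $e_i$ is not correct. This contradiction shows that $(\mathbf M,h)$ fails on $f_n$.

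Keep those $f_n$, respectively $L_n$, whose least program is at least $n/2-1$. The $2^k$ objects assigned to the $k$-th pair are different, so at least one of them is kept. The resulting class therefore defeats every pair.

A learner for this class reads $n$, follows the construction, and outputs a program computed from $n$ and the number of ones appended so far. That number is at most $b+1$. So the final program is bounded by a recursive function of $n$, and hence by a recursive function of the least program. The class belongs to $\mathbf{Mex}$, respectively $\mathbf{TxtMex}$. ∎

## 9 Conclusion

For total functions, much of the dependence found by Jain and Sharma disappears once programs can call one another cheaply. Subroutines make every asymptotic ratio system independent. With parameters, independence extends to logarithmic overhead and no further. For languages, the same assumptions give independence for linear overhead but for no fixed ratio. Clocks restore the finer results.

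Three questions about particular systems remain open here. We have not shown that the λ-calculus with infinitely many variable names has parameters, so for it we obtain Theorem 17 but only the inclusion in Theorem 18. We do not know whether the conclusions of Theorem 28(b) hold for λ-systems, which have no evident cheap clock. Nor do we know whether the constant $\rho_\psi$ of combinatory logic is computable.
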